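# When Is Amplify-and-Forward the Best Relay for Dual-Phase Gaussian Signaling in a Multicarrier System With Direct Link?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In dual-phase transmission, the source repeats its symbols while the relay forwards them. We ask when an amplifier on each subcarrier is the best relay for such a source. The source sends independent Gaussian symbols with given powers, and may add fresh symbols in the second phase. The relay does not know the codebook, but may apply any map to any number of packets and subcarriers. We express the largest end-to-end mutual information as an explicit convex program. We then show that amplify-and-forward (AF) attains it if and only if $N$ explicit intervals, one per subcarrier, have a common point. For nonzero channel gains this gives a dichotomy. If the source repeats on at least one subcarrier, AF is exactly optimal at all relay powers below an explicit threshold. If the source uses the first phase but never repeats, AF is optimal at no positive relay power. Finally, we keep the power in each phase fixed and optimize the repeated share. Pure repetition with AF is optimal on an open set of systems, whereas repetition is useless on any subcarrier whose direct link has at least 0 dB in both phases.**

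***Index Terms*—Amplify-and-forward, dual-phase transmission, Fisher information, hybrid coding, multicarrier relay system, oblivious relay.**

## I. INTRODUCTION

Power allocation for three-node multicarrier relay systems is usually studied with the relay fixed to be an amplifier [1], [2]. In the dual-phase scheme of Ma, Liu and Hua [1], the source sends each symbol in the first phase and repeats it in the second, where it adds coherently to the relay's copy. They observe that the SNR then peaks at a finite relay gain. At that peak the destination does as well as if it saw the relay's input without further noise. Thus repetition can make an amplifier unbeatable. This paper asks whether that happens only at the peak, or also when the relay is short of power.

Without repetition, the direct link is known to favor other relays. Compress-and-forward (CF) exploits the direct observation as side information [3], and even memoryless nonlinear relays can beat AF [4]. With correlated inputs in two slots, a linear relay can in turn beat CF [5]. These results compare particular schemes. For relays that do not know the codebook [6], the best rate under Gaussian signaling is known when the relays have noiseless digital links to the destination [7]. Such links leave no room for coherent combining.

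The closest converses concern state amplification. Kim, Sutivong and Cover [8] maximize the information conveyed about an additive state that the encoder knows exactly. Tian, Bandemer and Shamai [9] allow a noisy observation of a scalar Gaussian state, and prove that analog transmission with power control minimizes the mean squared error. In our terms, they treat one subcarrier with no direct link in the first phase and no fresh symbol. The lossless effect at the peak also appears for the relay without delay [10]. Hybrid analog/digital relaying was developed as an achievable scheme by Minero, Lim and Kim [11]. To our knowledge, none of this work determines the best relay for a dual-phase source. There are two obstacles.

- **The repeated symbol is both signal and interference.** It reinforces an analog relay signal and disturbs a digital one. The converse must account for both effects exactly. A lower bound on mean squared error is not enough, since it gives no upper bound on mutual information.
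- **A general relay couples the subcarriers.** It can describe one subcarrier digitally and send the description on another. AF can therefore be optimal on each subcarrier separately without being optimal overall.

Our converse adapts the relation between Fisher information and estimation error used in [7], [12]. The added ingredient is a Bessel inequality that ties the relay's input, its output and the destination noise to a single estimation error. The resulting bound is met by a hybrid scheme of the kind in [11], and is explicit enough to decide when its digital part is unnecessary.

Section II states the problem. Section III finds the best relay, and Section IV gives the exact condition for AF to be optimal. Section V optimizes the repeated share of the source power. Section VI contains examples. All proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

As in [1], there are $N$ subcarriers, and subcarrier $k$ of the first phase is paired with subcarrier $\bar k$ of the second. The source–destination, source–relay and relay–destination amplitudes are $h_{1,k}$, $h_{2,k}$ and $h_{3,k}$. The source sends a symbol $X_k$ with power $p_{1,k}$ in the first phase and repeats it with power $p_{2,k}$ in the second. We also let it add a fresh symbol $X'_k$ with power $p_{3,k}$ in the second phase. The scheme of [1] has $p_{3,k}=0$. Put

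$$A_k=h_{1,k}^2p_{1,k},\quad u_k=h_{2,k}^2p_{1,k},\quad v_k=h_{1,\bar k}^2p_{2,k},\quad r_k=h_{1,\bar k}^2p_{3,k},\quad c_k=h_{3,\bar k}^2 .$$

We assume $c_k>0$ and write $c_{\max}=\max_kc_k$. After the channel phases are compensated, the relay receives $R_k$ and the destination receives $Y_{1,k}$ and $Y_{2,k}$, where

$$R_k=\sqrt{u_k}X_k+Z_{r,k},\qquad Y_{1,k}=\sqrt{A_k}X_k+Z_{1,k},$$
$$Y_{2,k}=T_k+\sqrt{v_k}X_k+\sqrt{r_k}X'_k+Z_{2,k}.\tag{1}$$

Here $T_k$ is the relay's signal as it arrives at the destination. All symbols and noises are independent $\mathcal{CN}(0,1)$ variables, over subcarriers and over packets.

Let $\mathbf X,\mathbf R,\mathbf T,\mathbf Y$ collect these variables over $n$ packets and all subcarriers, with $\mathbf X$ including the fresh symbols. A *relay* is any measurable, possibly randomized, map $\mathbf R\mapsto\mathbf T$ with

$$\frac1n\sum_{i=1}^n\sum_k \frac{\mathbb E|T_{k,i}|^2}{c_k}\le P_r ,$$

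where $P_r>0$. The quantity of interest, in nats per packet, is

$$C=\sup_{n,\ \text{relays}}\ \frac1n I(\mathbf X;\mathbf Y).\tag{2}$$

This is the best rate with Gaussian codebooks that are unknown to the relay. It is not the Shannon capacity of the relay channel, because decoding relays and other input distributions are excluded.

We drop the index $k$ when one subcarrier is considered. Define

$$\kappa=\sqrt{uv},\qquad M=1+A+u,\qquad S=M(1+r)+v,$$
$$Q(x)=(1+A)(1+r+x^2)+(x\sqrt u+\sqrt v)^2=Q(0)+2\kappa x+Mx^2,$$

and $F(x)=Q(x)/(1+x^2)$. Expansion gives

$$S(1+x^2)-Q(x)=D(x):=(\sqrt u-x\sqrt v)^2+r(u+Mx^2).\tag{3}$$

Hence $1+A\le F(x)\le S$. We say that the source *repeats* on subcarrier $k$ if $\kappa_k>0$.

The AF relay $T_k=\alpha_kR_k$ achieves $\sum_k\log F_k(\alpha_k)$. Its best rate is

$$C_{\rm AF}=\max\Big\{\sum_k\log F_k(\alpha_k):\ \sum_k\frac{(1+u_k)\alpha_k^2}{c_k}\le P_r\Big\}.\tag{4}$$

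When all $r_k=0$, $F_k-1$ is the SNR in [1, (9)], and (4) is solved by [1, Algorithm 2]. Our problem is to find $C$ and to decide when $C=C_{\rm AF}$.

## III. OPTIMAL RELAY GIVEN SOURCE POWER ALLOCATION

We assign four real parameters $(\alpha,t,w,e)$ to each subcarrier and write

$$\Lambda=1+t^2+e,\quad \Gamma=Q(t)+Se,\quad K=Q(\alpha)+(1+A)w,\quad q=(1+u)\alpha^2+w .$$

By (3),

$$\Gamma/\Lambda=S-D(t)/\Lambda.\tag{5}$$

***Theorem 1 (Best Relay):*** The rate (2) is

$$C=\max\ \min\{\Phi_1,\Phi_2\},\qquad \Phi_1=\sum_k\log\frac{\Gamma_k}{\Lambda_k},\quad \Phi_2=\sum_k\log\frac{K_k}{\Lambda_k},\tag{6}$$

where the maximum is subject to $\sum_kq_k/c_k\le P_r$ and

$$\begin{bmatrix}w_k&t_k-\alpha_k\\ t_k-\alpha_k&e_k\end{bmatrix}\succeq0\quad\text{for all }k.\tag{7}$$

The converse is proved in Appendix A and achievability in Appendix B.

In the scheme that attains (6), the relay sends $tR$ plus a codeword. The codeword also describes $R$, with precision $e$. The transmitted signal consists of $\alpha R$ and an uncorrelated part of power $w$. AF is the case $w=e=0$, $t=\alpha$, in which $\Phi_1=\Phi_2$. CF is the case $\alpha=t=0$.

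***Proposition 1:*** In the variables $\alpha_k$, $q_k$, $\sigma_k=1/\Lambda_k$ and $\tau_k=t_k/\Lambda_k$, the set defined by (7) is convex, and $\Phi_1$ and $\Phi_2$ are concave.

Thus (6) is a convex program in $4N$ variables. The proof is in Appendix C.

## IV. OPTIMALITY ANALYSIS OF AMPLIFY-AND-FORWARD

### A. The Exact Condition

Fix a maximizer of (4). Since $\kappa_k\ge0$, we can take all $\alpha_k\ge0$. Let $\mu\ge0$ be the multiplier of the power constraint, so that $\mu=0$ if the constraint is slack. Put

$$F_k=F_k(\alpha_k),\qquad m_k=\kappa_k+M_k\alpha_k,\qquad \ell_k=\mu Q_k(\alpha_k)/c_k .$$

The stationarity conditions of (4) are

$$m_k-\alpha_kF_k=(1+u_k)\alpha_k\ell_k .\tag{8}$$

They determine $\mu$ if some $\alpha_k>0$, and otherwise $\mu=0$. They also show that $\alpha_k>0$ whenever $\kappa_k>0$.

***Theorem 2 (Optimality of AF):*** $C=C_{\rm AF}$ if and only if there is a $\nu\in[0,1]$ such that, for all $k$,

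$$\mathbf G_k(\nu)=\begin{bmatrix}\ell_k-\nu(1+A_k)&\alpha_kF_k-(1-\nu)m_k\\ \alpha_kF_k-(1-\nu)m_k&F_k-(1-\nu)S_k\end{bmatrix}\succeq0 .\tag{9}$$

The proof is in Appendix D.

Since $\mathbf G_k$ is affine in $\nu$, each subcarrier admits a closed interval of values, possibly empty. The number $\nu$ acts as a price for digital rate. It must be high enough that no subcarrier gains from a digital description, and low enough that none gains from carrying one. This gives the following procedure.

---
**Algorithm 1**

1) Solve (4) to obtain $\alpha_k$ and $\mu$.
2) For each $k$, find the interval of $\nu\in[0,1]$ on which both diagonal entries and the determinant of $\mathbf G_k(\nu)$ are nonnegative.
3) If the $N$ intervals have a common point, return the AF relay. Otherwise, solve (6).
---

### B. Consequences

***Corollary 1 (Role of Repetition):***

1) If $\mu\ge c_{\max}$, then $C=C_{\rm AF}$.
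2) If the source repeats on at least one subcarrier, then $C=C_{\rm AF}$ whenever
$$P_r\le\max_k\frac{u_kv_kc_k}{9(1+u_k)S_k^2c_{\max}^2}.\tag{10}$$
3) Suppose that the source repeats on no subcarrier, that some $u_k>0$, and that $A_k>0$ whenever $u_k>0$. Then $C>C_{\rm AF}$ for every $P_r>0$.

The last two assumptions in part 3 hold if the channel gains are nonzero and the source uses the first phase. In that case, *AF is optimal at some positive relay power if and only if the source repeats*. Part 2 is an exact equality on an interval of powers. Within it, no mixing of subcarriers, nonlinearity or memory at the relay gains anything.

Part 1 has a simple reading. A digital signal earns at most $c_{\max}$ nats per unit of relay power, while the amplifier earns $\mu$ at the margin. Coherent combining with a repeated symbol makes $\mu$ unbounded as $P_r\to0$.

***Corollary 2 (No Fresh Symbols):*** Let $r_k=0$ and $\kappa_k>0$ for all $k$.

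1) If $P_r\ge\sum_ku_k(1+u_k)/(v_kc_k)$, then $C=C_{\rm AF}=\sum_k\log S_k$.
2) If $N=1$ and $\alpha Au\le\kappa$, then $C=C_{\rm AF}$. In particular, if $N=1$ and $Au\le v$, then AF is optimal at every relay power.

Part 1 restates the peak found in [1]. Between the small and large powers AF can be far from optimal, as Section VI shows. Both corollaries are proved in Appendix E.

## V. OPTIMAL REPEATED SHARE OF THE SOURCE POWER

We now fix $A_k$, $u_k$ and $V_k=v_k+r_k$, and let the source choose the *split* $v_k\in[0,V_k]$. Up to a phase rotation, this covers every circular Gaussian input on the pair $(k,\bar k)$ with the given powers in the two phases. We call $v_k=V_k$ for all $k$ *pure repetition*.

***Theorem 3 (When to Repeat):***

1) If $A_k\ge1$ and $A_kV_k\ge1$, then changing the split of subcarrier $k$ to $v_k=0$ does not decrease $C$. If this holds for all $k$, then CF with independent phases is optimal over all splits and all relays.
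2) Let $u_kV_k>0$ for all $k$, and let $\alpha_k,\mu$ solve (4) under pure repetition. Suppose that
$$\mu\ge c_{\max}\quad\text{and}\quad\alpha_k\sqrt{u_k}\ge A_k\sqrt{V_k}\ \text{ for all }k.\tag{11}$$
Then pure repetition with AF is optimal over all splits and all relays.
3) Let $N=1$ and $uV>0$, and let $\alpha=\sqrt{cP_r/(1+u)}$ be the full-power gain. The same conclusion holds if
$$\alpha\sqrt u\ge A\sqrt V,\qquad A\alpha\sqrt u\le\sqrt V,\qquad M\alpha\sqrt V\le\sqrt u.\tag{12}$$

The proof is in Appendix F.

These conditions are sufficient, and we do not claim that they are necessary as a whole. The inequality $\alpha\sqrt u\ge A\sqrt V$ is necessary in parts 2 and 3: if it fails, slightly less repetition raises $Q(\alpha)$. The first two inequalities in (12) force $A\le1$, which complements the 0 dB condition in part 1.

## VI. IMPLEMENTATION ISSUE AND EXAMPLES

### A. Implementation Issue

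Step 2 of Algorithm 1 solves one quadratic and two linear inequalities per subcarrier. Once the AF allocation is known, certifying it against all relays therefore takes $O(N)$ operations. When the test succeeds, the optimal relay needs no coding and no buffering beyond one packet. When it fails, our scheme for attaining (6) uses long blocks.

### B. Examples

The numbers below are evaluations of the formulas above, with $c_k=1$.

*AF is optimal at both ends but not in between.* Take $N=1$ and $(A,u,v,r)=(15,100,1,0)$. By Corollary 2, AF is optimal for $P_r\le101/22500$ and for $P_r\ge10100$. At $P_r=15$, AF gives $\log36.51$, and the best choice with $\alpha=t=0$ gives $\log84.23$. The feasible point $(\alpha,t,w,e)=(0,1.3,15,0.113)$ gives more than $\log89.99$. So AF loses at least 1.3 bits per packet.

*The scheme of [1] is optimal over a wide range.* Take $N=1$, $A=V=1/4$ and $u=1$. Condition (12) holds for $1/32\le P_r\le128/81$, a range of 17 dB. At $P_r=1/2$ the optimal rate is $\log2.05$. With independent phases, the best relay gives $\log1.79$.

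*An open set of multicarrier systems.* Take any $N$, with $A_k=V_k=1/16$, $u_k=1$ and $P_r=N/128$. Then $\alpha_k=1/16$ and $\mu\approx2.1$, so (11) holds strictly. The AF optimum is unique [1, Proposition 1], and hence depends continuously on the data. Condition (11) therefore survives all small changes of the gains and powers, including frequency-selective ones.

## VII. CONCLUSION

For Gaussian dual-phase signaling with given source powers, we have found the best rate of any relay that does not know the codebook, and an exact test for AF to attain it. Repetition makes the amplifier exactly optimal at low relay power, which never happens without repetition when the channel gains are nonzero. We have not treated the max-min cost of [1], non-Gaussian inputs, or the allocation of source power across phases and subcarriers.

## APPENDIX

We use the following notation on each subcarrier. Let $\mathbf x=(X,X')^T$ and

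$$\mathbf b_1=\begin{bmatrix}\sqrt u\\0\end{bmatrix},\quad \mathbf b_2=\begin{bmatrix}\sqrt v\\\sqrt r\end{bmatrix},\quad \mathbf P=\begin{bmatrix}M&0\\0&1\end{bmatrix}+\mathbf b_2\mathbf b_2^T,\quad \boldsymbol\zeta=\mathbf b_1-t\mathbf b_2 .$$

Direct calculation gives $\det\mathbf P=S$ and $\boldsymbol\zeta^T\operatorname{adj}(\mathbf P)\boldsymbol\zeta=D(t)$. By (5), the matrix $\mathbf H=\mathbf P-\boldsymbol\zeta\boldsymbol\zeta^T/\Lambda$ satisfies

$$\det\mathbf H=\Gamma/\Lambda .\tag{13}$$

Under (7) this determinant is positive. Since $\mathbf H$ is a rank-one modification of $\mathbf P\succ0$, it follows that $\mathbf H\succ0$.

### A. Converse Part of Theorem 1

Fix $n$ and a relay. For sequences of length $n$, use the real inner product $\langle a,b\rangle=\frac1n\sum_i\operatorname{Re}\mathbb E[a_ib_i^*]$.

*Step 1: second moments.* On each subcarrier define

$$\alpha=\langle T,R\rangle/(1+u),\qquad W=T-\alpha R,\qquad w=\|W\|^2 .$$

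Then $\|T\|^2=q$, so the power constraint of (6) holds. The sequences $X,X',Z_r,Z_1,Z_2$ are orthonormal, and $W$ is orthogonal to all of them. For $X',Z_1,Z_2$ this follows from independence. For $X$ and $Z_r$, their conditional means given $(\mathbf R,\mathbf T)$ are real multiples of $R$, and $\langle W,R\rangle=0$.

With $\beta=\sqrt A(\alpha\sqrt u+\sqrt v)/(1+A)$, we obtain $\|Y_1\|^2\,\|Y_2-\beta Y_1\|^2=K$. The Gaussian maximum-entropy bound then gives

$$I(\mathbf X;\mathbf Y)+I(\mathbf R;\mathbf Y|\mathbf X)\le I(\mathbf X,\mathbf R,\mathbf T;\mathbf Y)\le n\sum_k\log K_k .\tag{14}$$

*Step 2: the estimation error.* Let $\varepsilon=R-\mathbb E[R|\mathbf X,\mathbf Y]$ and $\sigma=\|\varepsilon\|^2\le1$. Given $\mathbf X$, the entries of $\mathbf R$ are independent Gaussians of unit variance. Hence

$$I(\mathbf R;\mathbf Y|\mathbf X)\ge n\sum_k\log(1/\sigma_k).\tag{15}$$

By (14), every $\sigma_k$ is positive. Define $\Lambda=1/\sigma$, $t=\langle T,\varepsilon\rangle/\sigma$ and $e=\Lambda-1-t^2$. Then (14) and (15) give $I(\mathbf X;\mathbf Y)\le n\Phi_2$.

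The error $\varepsilon$ is orthogonal to $X$, $X'$ and $Y_2$, and $\langle R,\varepsilon\rangle=\sigma$. Therefore

$$\langle Z_r,\varepsilon\rangle=\sigma,\qquad\langle Z_2,\varepsilon\rangle=-t\sigma,\qquad\langle W,\varepsilon\rangle=(t-\alpha)\sigma .$$

Bessel's inequality for the orthogonal family $Z_r,Z_2,W$ yields

$$\sigma\ge\sigma^2\big(1+t^2+(t-\alpha)^2/w\big).$$

If $w=0$, then $t=\alpha$ and the last term is absent. This is (7).

*Step 3: Fisher information.* Given $(\mathbf R,\mathbf T,\mathbf Y)$, the vectors $\mathbf x_{k,i}$ are independent Gaussians with precision matrices $\mathbf P_k$. Explicitly,

$$\mathbf P\mathbf x=(\sqrt AY_1,0)^T+\mathbf b_1R+\mathbf b_2(Y_2-T)+\mathbf P\mathbf n,\tag{16}$$

where the vectors $\mathbf n_{k,i}\sim\mathcal{CN}(0,\mathbf P_k^{-1})$ are independent of each other and of $(\mathbf R,\mathbf T,\mathbf Y)$.

Let $\mathbf s=\mathbb E[\mathbf P\mathbf n|\mathbf X,\mathbf Y]$, and let $\mathbf J$ be the $2\times2$ Gram matrix of its two component sequences. The Gram matrix of $\mathbf P\mathbf n$ is $\mathbf P$. By (16),

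$$\mathbf P\mathbf n-\mathbf s=-\mathbf b_1\varepsilon+\mathbf b_2\big(T-\mathbb E[T|\mathbf X,\mathbf Y]\big).$$

The projection of this vector onto $\varepsilon$ is $-\boldsymbol\zeta\varepsilon$, so its Gram matrix is at least $\sigma\boldsymbol\zeta\boldsymbol\zeta^T$. It is also orthogonal to $\mathbf s$. Hence

$$\mathbf J\preceq\mathbf P-\sigma\boldsymbol\zeta\boldsymbol\zeta^T=\mathbf H.\tag{17}$$

Stam's inequality [13] states that a smooth density on $\mathbb R^d$ with entropy $h$ and finite Fisher information matrix $\mathcal J$ satisfies $e^{2h/d}\operatorname{tr}\mathcal J\ge2\pi ed$. (In this paragraph $e$ is Euler's number.) After a linear change of variables, $\log z\le z-1$ gives

$$h\ge\tfrac12\log\det(2\pi e\,\Omega^{-1})+\tfrac12\big(d-\operatorname{tr}\Omega^{-1}\mathcal J\big)\quad\text{for every }\Omega\succ0 .$$

Apply this to the law of $\mathbf X$ given $\mathbf Y$, with $d=4nN$. By (16), that law is a Gaussian convolution, and its score consists of the real and imaginary parts of $-2\mathbf s$. Take $\Omega$ block diagonal, with the block $2\mathbf H_k$ for the real part and for the imaginary part of each $\mathbf x_{k,i}$. Averaging over $\mathbf Y$ and using (17),

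$$\mathbb E\operatorname{tr}\Omega^{-1}\mathcal J=2n\sum_k\operatorname{tr}\mathbf H_k^{-1}\mathbf J_k\le d .$$

Thus $h(\mathbf X|\mathbf Y)\ge n\sum_k\log\det(\pi e\,\mathbf H_k^{-1})$. By (13), $I(\mathbf X;\mathbf Y)\le n\Phi_1$. ∎

### B. Achievability Part of Theorem 1

The maximum in (6) exists because $\alpha_k$ and $w_k$ are bounded and $\Phi_2\to-\infty$ as any $\Lambda_k\to\infty$. Consider the replacement

$$(\alpha,t,w,e)\mapsto\big((1-\eta)\alpha,\ (1-\eta)t,\ (1-\eta)^2w+\eta^2,\ e\big)$$

with small $\eta>0$. By continuity, it lets us assume that all $w_k>0$ and that the power constraint is strict.

*Test channel.* On each subcarrier let $W\sim\mathcal{CN}(0,w)$ and $Z'\sim\mathcal{CN}(0,1)$ be independent of everything else. Put

$$U_1=W+(\alpha-t)R,\qquad U_2=\sqrt{e-(t-\alpha)^2/w}\,R+Z',\qquad T=U_1+tR .$$

Then $T=\alpha R+W$ has power $q$. Expanding the Gaussian exponent shows that the precision matrix of $(\mathbf x,R)$ given $(U_1,U_2,Y_1,Y_2)$ is

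$$\begin{bmatrix}\mathbf P&-\boldsymbol\zeta\\-\boldsymbol\zeta^T&\Lambda\end{bmatrix}.$$

For the rest of this proof, $X,R,U,Y$ denote the single-packet vectors over all subcarriers. The Schur complement and (13) give $I(X;U,Y)=\Phi_1$. Also $I(R;U,Y|X)=\sum_k\log\Lambda_k$ and $I(X,R,U;Y)=\sum_k\log K_k$. The chain rule and the Markov chain $U-R-X$ then give

$$I(X,U;Y)+I(X;U)-I(U;R)=\Phi_2 .\tag{18}$$

*Coding.* We use hybrid coding with joint decoding [11] and the likelihood encoder [14]. Fix $0<\varrho<\min\{\Phi_1,\Phi_2\}$ and a small $\eta>0$. Independently draw a source codebook $\mathcal C_s$ with $\lceil\exp(n\varrho)\rceil$ i.i.d. words and a relay codebook $\mathcal C_r$ with $\lceil\exp(n(I(U;R)+\eta))\rceil$ i.i.d. words. The relay picks an index $L$ with probability proportional to $p(\mathbf R|\mathbf U(L))$ and sends $U_1+tR$ symbol by symbol. It sends zero if this would exceed the energy $nP_r$.

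Compare this with an ideal experiment. There $L$ is uniform, $\mathbf R$ is drawn from $p(\cdot|\mathbf U(L))$, the sent source word is drawn from $p(\cdot|\mathbf R)$, and the relay never truncates. The soft-covering lemma [15] says that, when the codebook rate exceeds $I(U;R)$, the expected total variation between this law of $\mathbf R$ and the i.i.d. law tends to zero. The likelihood encoder is the ideal posterior of $L$, and truncation has vanishing probability. So the two experiments differ by $o(1)$ in total variation.

In the ideal experiment, the sent words and the channel variables are i.i.d. with the test law, and all other codewords are independent of them. The decoder looks for the unique message whose word $\mathbf x$, together with some relay word $\mathbf u$, satisfies

$$\log\frac{p(\mathbf x|\mathbf u,\mathbf y)}{p(\mathbf x)}\ge n(\Phi_1-\eta),\qquad \log\frac{p(\mathbf x,\mathbf u|\mathbf y)}{p(\mathbf x)p(\mathbf u)}\ge n\big(\Phi_2+I(U;R)-\eta\big).$$

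The sent pair passes with probability tending to one, by (18) and the law of large numbers. For a wrong message, apply Markov's inequality to the first ratio if the relay word is correct, and to the second if it is wrong. The probability that some wrong message passes is

$$O\big(\exp(n(\varrho-\Phi_1+\eta))+\exp(n(\varrho-\Phi_2+2\eta))\big),$$

which tends to zero for small $\eta$.

Given $\mathcal C_r$, the output depends on the message and $\mathcal C_s$ only through $\mathbf X$, which is i.i.d. Gaussian. Fano's inequality therefore gives $I(\mathbf X;\mathbf Y|\mathcal C_r)\ge n\varrho-o(n)$. Some realization of $\mathcal C_r$ does at least as well, so $C\ge\varrho$. ∎

### C. Proof of Proposition 1

By (3) and (5),

$$\frac\Gamma\Lambda=S-\frac{(\sigma\sqrt u-\tau\sqrt v)^2+rM\tau^2}{\sigma}-ru\sigma,$$

which is concave for $\sigma>0$. Also $K=Q(0)+(1+A)q+2\kappa\alpha-Au\alpha^2$ is concave, and $\log(K/\Lambda)=\log K+\log\sigma$. So $\Phi_1$ and $\Phi_2$ are concave.

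Condition (7) says that $w\ge0$ and $\sigma^2+\tau^2+(\tau-\alpha\sigma)^2/w\le\sigma$, with $0/0=0$. This is equivalent to

$$\frac{u\sigma^2}{1+u}+\tau^2+\sup_{x,y\in\mathbb R}\big\{2x\sigma+2y\tau-(1+u)(x^2+2\alpha xy)-qy^2\big\}\le\sigma .$$

Indeed, the supremum equals $\sigma^2/(1+u)+(\tau-\alpha\sigma)^2/w$ for $w\ge0$ and is infinite for $w<0$. It is a supremum of affine functions of $(\alpha,q,\sigma,\tau)$, so the set is convex. ∎

### D. Proof of Theorem 2

The AF point $t=\alpha$, $w=e=0$ is feasible in (6), with $\Phi_1=\Phi_2=C_{\rm AF}$. Write (6) as the maximization of $z$ subject to $z\le\Phi_1$, $z\le\Phi_2$ and the power constraint, over the convex domain (7). Slater's condition holds because $P_r>0$.

By convex duality [16], the AF point is optimal if and only if it maximizes

$$\mathcal L=(1-\nu)\Phi_1+\nu\Phi_2-\mu'\sum_kq_k/c_k$$

over (7) for some $\nu\in[0,1]$ and $\mu'\ge0$, with $\mu'=0$ if the power constraint is slack.

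Use the coordinates $(\alpha,\delta,w,e)$, where $\delta=t-\alpha$. In these coordinates, (7) is the product of a line and the cone of positive semidefinite matrices, and the AF point lies at the vertex of the cone. The change to the coordinates of Proposition 1 is a diffeomorphism. By concavity, the AF point therefore maximizes $\mathcal L$ if and only if the differential of $\mathcal L$ is nonpositive on this product for every $k$.

On one subcarrier, with $\ell'=\mu'Q(\alpha)/c$, differentiation gives

$$Q(\alpha)\,d\mathcal L=2\big[m-\alpha F-(1+u)\alpha\ell'\big]d\alpha-\operatorname{tr}\left(\mathbf G'(\nu)\begin{bmatrix}dw&d\delta\\d\delta&de\end{bmatrix}\right),$$

where $\mathbf G'$ is (9) with $\ell'$ in place of $\ell$. The coefficient of $d\alpha$ must vanish. Together with complementary slackness and (8), this means $\mu'=\mu$. The trace is nonnegative on the positive semidefinite cone exactly when $\mathbf G(\nu)\succeq0$. ∎

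### E. Proofs of Corollaries 1 and 2

*Corollary 1, part 1.* For $\nu=1$, (9) reduces to $\ell\ge1+A+\alpha^2F$. If $\mu\ge c$, then $\ell\ge(1+\alpha^2)F$, and $F\ge1+A$ completes the check.

*Part 2.* Take the subcarrier that attains the maximum in (10), and put $\theta=(1+u)c_{\max}/c\ge1$. Since $\alpha^2\le cP_r/(1+u)$, we have $0<\alpha\le\kappa/(3\theta S)\le1$. By (8) and $F\le S$,

$$\frac{\mu(1+u)\alpha}{c}=\frac{m/F-\alpha}{1+\alpha^2}\ge\frac{\kappa/S-\alpha}{2}\ge\theta\alpha .$$

So $\mu\ge c_{\max}$, and part 1 applies.

*Part 3.* Suppose that (9) holds. A subcarrier with $u>0$ has $v=0$, so $F<S$ by (3). The lower diagonal entry of (9) then forces $\nu>0$, and the upper one forces $\mu>0$. Hence the power constraint is tight, and some subcarrier has $\alpha>0$.

On that subcarrier, (8) with $\kappa=0$ gives $M-F=(1+u)\ell>0$. Since $F\ge1+A$, we get $u>0$ and therefore $A>0$. The lower diagonal entry gives $\nu\ge1-F/S\ge1-F/M$. The upper one then gives

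$$\ell\ge(1+A)\frac{M-F}{M}=\frac{(1+A)(1+u)}{1+A+u}\,\ell>\ell,$$

a contradiction.

*Corollary 2, part 1.* The gains $\alpha_k=\sqrt{u_k/v_k}$ are feasible and give $F_k=S_k$. By (5), $\Phi_1\le\sum_k\log S_k$ at every feasible point.

*Part 2.* For $r=0$,

$$m-\alpha F=\frac{(\alpha\sqrt u+\sqrt v)(\sqrt u-\alpha\sqrt v)}{1+\alpha^2}.$$

This is nonnegative by (8), so $\alpha v\le\kappa$. Take $\nu=1-\alpha F/m\in[0,1]$, which makes $\mathbf G(\nu)$ diagonal. By (8), its diagonal entries are

$$\frac{\nu(\kappa-\alpha Au)}{(1+u)\alpha}\qquad\text{and}\qquad\frac{F(\kappa-\alpha v)}{m}.$$

Both are nonnegative. Finally, $Au\le v$ implies $\alpha Au\le\alpha v\le\kappa$. ∎

### F. Proof of Theorem 3

Write $s=\sqrt v\in[0,s_0]$, where $s_0=\sqrt V$, and put $x=\alpha\sqrt u$. Substituting $r=V-s^2$ gives

$$K=(1+A)(1+V+q)+\big[2xs-Ax^2-As^2\big],\tag{19}$$
$$\Gamma=(1+A)(1+V)+M(1+V)(\Lambda-1)+\big[2ts\sqrt u-MVt^2-As^2\big]-(A+u)s^2e.\tag{20}$$

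*Part 1.* The bracket in (19) is nonpositive because $A\ge1$. The bracket in (20) is nonpositive because $AMV\ge M\ge u$. Replace $(s,\alpha,t,w,e)$ by $(0,0,0,q,\Lambda-1)$. This satisfies (7), preserves $q$ and $\Lambda$, and decreases neither $K$ nor $\Gamma$. Theorem 1 gives both claims. The same replacement shows that CF is optimal whenever all $v_k=0$, which was used in Section VI.

*Part 2.* Denote the gain in (11) by $\alpha_0>0$. Put $x_0=\alpha_0\sqrt u$, and let $F_0$ be the value of $F(\alpha_0)$ under pure repetition. Consider any split and any feasible point of (6).

Minimizing over $t$ and $e$ subject to (7) gives $\Lambda\ge(1+w+\alpha^2)/(1+w)$. Since $F(\alpha)\ge1+A$,

$$\frac K\Lambda\le(1+w)\frac{Q(\alpha)+(1+A)w}{1+\alpha^2+w}\le(1+w)F(\alpha).\tag{21}$$

Next, $Q(\alpha)=(1+A)(1+V)+M\alpha^2+2xs-As^2$. Use $2xs\le x^2s_0/x_0+s^2x_0/s_0$, followed by $x_0\ge As_0$ and $s\le s_0$. This gives

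$$Q(\alpha)\le\bar Q(\alpha^2):=(1+A)(1+V)+x_0s_0-As_0^2+(M+us_0/x_0)\alpha^2 .$$

At $\alpha=\alpha_0$ and $s=s_0$, the two sides have the same value and the same derivative in $\alpha$. By (8), the function $\psi(y)=\log\big(\bar Q(y)/(1+y)\big)$ thus has $\psi'(\alpha_0^2)=\mu(1+u)/c>0$.

The positive function $\bar Q(y)/(1+y)$ has the form $a-b/(1+y)$, and the positive derivative forces $b>0$. Hence $\psi$ is concave and lies below its tangent at $\alpha_0^2$. Combining this with (21) and $\log(1+w)\le w\le\mu w/c$,

$$\log\frac K\Lambda\le\log F_0+\frac\mu c\big(q-(1+u)\alpha_0^2\big).$$

Since $\mu>0$, the AF solution uses the full relay power. Summing over $k$ gives $\Phi_2\le\sum_k\log F_{0,k}$, which is the rate of pure repetition with AF.

*Part 3.* Let $\alpha_0$ now be the full-power gain. Define $x_0$ and $F_0$ as before, and put $\Lambda_0=1+\alpha_0^2$. If $p,p'\le b$, $b\ge0$ and $|\xi|,|\rho|\le1$, then

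$$2b\xi\rho-p\xi^2-p'\rho^2\le(b-p)\xi^2+(b-p')\rho^2\le2b-p-p' .\tag{22}$$

We apply this twice, with $b=x_0s_0$, $\rho=s/s_0$ and $p'=As_0^2$. The first inequality in (12) is $p'\le b$.

Every feasible point has $|\alpha|\le\alpha_0$ and $q\le cP_r$. Take $\xi=\alpha/\alpha_0$ and $p=Ax_0^2$, so that $p\le b$ is the second inequality in (12). Then (19) and (22) give $K\le F_0\Lambda_0$. Hence $\Phi_2\le\log F_0$ whenever $\Lambda\ge\Lambda_0$.

If $\Lambda<\Lambda_0$, then $|t|\le\alpha_0$. Increase $e$ until $\Lambda=\Lambda_0$. By (5), this does not decrease $\Gamma/\Lambda$. Take $\xi=t/\alpha_0$ and $p=MV\alpha_0^2$, so that $p\le b$ is the third inequality in (12). Then (20) and (22) give $\Gamma\le F_0\Lambda_0$, so $\Phi_1\le\log F_0$.

In both cases $\min\{\Phi_1,\Phi_2\}\le\log F_0$, and pure repetition with AF attains this value. ∎
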